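# A TUNNELLING LAW FOR DISCRETE GRADIENT DESCENT WITH SMALL GAUSSIAN JITTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on a smooth function $L$ with a fixed step size $\tau$, adding isotropic Gaussian noise of size $\epsilon\to0$ at each step. We find the exponential order of the time needed to leave a bounded Lipschitz domain. We assume that the critical set is Morse–Bott, that the noiseless iteration has a Lyapunov function on the domain, and that the linearly stable minima form a rectifiably connected set inside it. The time is $\exp((S+o(1))/\epsilon)$, where $S\in(0,\infty]$ is the least cost of a route out. Noiseless orbits are free, and travel along the critical set costs $\sqrt{2\chi}$ per unit length, with $\chi=\sum_i\log^+|1-\tau\lambda_i(\nabla^2L)|$. Codimension and eigenvalue multiplicities are unrestricted. On a Morse–Bott manifold of minima, for almost every $\tau$, the assumptions hold with $S<\infty$ near each compact component of stable minima that borders unstable ones. For $L=(xy-4)^2$ and $\tau\le1/10$, we compute the exponent of the time at which the loss first reaches a level $h\ge\tau^{-2}$. It does not depend on $h$.

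## 1. Introduction

This paper concerns the iteration

$$p_{t+1}=p_t-\tau\nabla L(p_t)+\epsilon\xi_t, \tag{1.1}$$

where the $\xi_t$ are independent standard Gaussian vectors and the minima of $L$ form a manifold $M$. It is the unadjusted Langevin algorithm. Cooper [C18] calls it gradient descent with $\epsilon$-jitter. That paper exhibits several discrete methods which move along $M$ in a way that gradient flow does not, but predicts that jitter produces only a random walk along $M$.

We ask how long (1.1) stays near the minima it has found. For the corresponding diffusion there are two familiar time scales. Moving along $M$ takes time of order $\epsilon^{-2}$. Climbing out of a bounded well of depth $h$ takes the Arrhenius time $\exp((2\tau h+o(1))/\epsilon^2)$.

We show that the discrete iteration has a third scale, $\exp(S/\epsilon)$. Minima with a Hessian eigenvalue above $2/\tau$ are unstable, and staying close to one for an extra step has probability about $e^{-\chi}$. Moving a distance $v\epsilon$ per step costs a further factor $e^{-v^2/2}$. The best speed is $v=\sqrt{2\chi}$, so a path in $M$ is traversed with probability about $\exp(-\epsilon^{-1}\int\sqrt{2\chi}\,ds)$. At the end of such a path the instability can throw the iterate far from $M$ at no further cost.

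Theorem 1 says that this mechanism gives the exact exit exponent, for a domain with a single well, a Morse–Bott critical set and a Lyapunov function. The main work is to exclude cheaper mechanisms. Wherever an eigenvalue equals $2/\tau$, oscillations across $M$ persist and push the iterate along $M$, as in Cooper's secondary descent. We prove that oscillations of vanishing amplitude do not help it escape, however the eigenvalues cross.

Theorem 2 treats Cooper's example $L=(xy-4)^2$ globally, for $\tau\le 1/10$. The discrete iteration reaches every sufficiently high level of the loss at time $\exp((S_\tau+o(1))/\epsilon)$, with $S_\tau$ explicit. The diffusion needs time at least $\exp(ch/\epsilon^2)$ to reach level $h$. Theorem 3 shows that, for almost every step size, the Lyapunov function exists automatically near any compact component of stable minima.

### 1.1. Earlier work

Freidlin–Wentzell theory [FW12] and its discrete-time version [K90] compute exponents at speed $\epsilon^{-2}$. For our exit times that exponent is zero whenever $S<\infty$. Arrhenius-type laws for stochastic gradient descent appear in [LZU21, II21, AIMM24]. The motion of noisy gradient descent along $M$ is described in [LWA22, SSP24] for vanishing step size and polynomial times, a regime in which no minimum is unstable.

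The closest work we know is by Bouchet and Touchette [BT12]. For a planar diffusion with an attracting and a repelling half-line of equilibria, they found by formal asymptotics and simulation that the stationary law has a large deviation term outside Freidlin–Wentzell theory, produced by paths leaving the repelling half-line. This is the mechanism at work here. We know of no earlier theorem giving exit exponents at this speed for gradient descent.

The metric $\sqrt{2\chi}\,ds$ is of the kind Agmon [A82] used for quantum tunnelling, and tunnelling along a submanifold is studied in [HS87]. For an isolated hyperbolic equilibrium, the survival rate is due to Kifer [K80], and noisy passage between such equilibria is studied in [B11]. The terms *catapult* and *edge of stability* come from [LBDSG20] and [CKLKT21].

## 2. Exit times for gradient descent with $\epsilon$-jitter: theory

### 2.1. Statement

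Let $L:\mathbb R^n\to\mathbb R$ be smooth and fix $\tau>0$. Put

$$G(x)=x-\tau\nabla L(x),\qquad H=\nabla^2L,\qquad \Lambda=DG=I-\tau H,$$

$$\chi(q)=\sum_{i=1}^n\log^+|1-\tau\lambda_i(H(q))|.$$

Let $D$ be a bounded open set with Lipschitz boundary, and let $T_D$ be the first time that the sequence (1.1) is outside $D$. We make three assumptions.

**(A1)** In a neighborhood of $\overline D$, the critical set $M$ of $L$ is a submanifold with $\ker H(q)=T_qM$. Its components may have different dimensions and need not be minima.

**(A2)** Some locally Lipschitz $\Psi:\mathbb R^n\to\mathbb R$ satisfies $\Psi(Gx)\le\Psi(x)-|\nabla L(x)|^2$ on $\overline D$.

**(A3)** The stable set $M_0=\{q\in M\cap\overline D:\chi(q)=0\}$ is nonempty and contained in $D$.

Assumption (A2) does not require $L$ itself to decrease.

A *slide* is a piecewise smooth path in $M$. Its cost is $\int\sqrt{2\chi}\,ds$.

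A *catapult* from $z\in M\cap D$ is an orbit $(x_k)_{k\in\mathbb Z}$ of $G$ with $x_k\to z$ as $k\to-\infty$. Its cost is zero. If it leaves $D$, its endpoint is its first point outside $D$. Otherwise it converges to a point of $M\cap\overline D$, as shown in Section 2.2, and that point is its endpoint.

A *route* is a finite succession of slides and catapults. For $z\in M\cap D$, define

$$S(z)=\inf\{\text{cost of a route from } z \text{ to a point outside } D\}\in[0,\infty],$$

and set $S=0$ outside $D$. Two properties are immediate.

**(S1)** For $R<\infty$, the function $\min(S,R)$ is locally Lipschitz on $M$, with slope at most $\sqrt{2\chi}$.

**(S2)** If a catapult from $z$ ends at $z'$, then $S(z)\le S(z')$.

By (S1), $S$ is constant on $M_0$ if any two points of $M_0$ are joined by a rectifiable path in $M_0$.

**Theorem 1.** *Assume (A1)–(A3), and suppose that $S$ takes a single value $S_*$ on $M_0$. Then $S_*>0$. If the noiseless orbit of $p_0$ stays in $D$ and converges to a point of $M_0$, then as $\epsilon\to0$,*

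$$\epsilon\log T_D\to S_*\ \text{ in probability},\qquad \epsilon\log\mathbb E\,T_D\to S_*.$$

The exponent is finite, for instance, if a component of $M$ meets $M_0$ and leaves $D$. The proof occupies the rest of this section. Constants $c,C$ do not depend on $\epsilon$, and we set

$$N=\lceil\log^2(1/\epsilon)\rceil,\qquad r=\epsilon^{1/3}.$$

### 2.2. Tubular coordinates

Let $\rho(x)$ be the distance from $x$ to $M$. By (A1), $\rho$ is comparable to $|\nabla L|$ on $\overline D$. Fix a compact neighborhood $M_1$ of $M\cap\overline D$ in $M$.

A point near $M\cap\overline D$ is written $x=q+y$, where $q=\pi(x)$ is its nearest point on $M$ and $y$ is normal at $q$. Let $\Pi$ be the orthogonal projection onto $T_qM$. Matrices are evaluated at $q$ unless stated otherwise.

We have $Gx=q+\Lambda y-\frac\tau2\nabla^3L[y,y]+O(|y|^3)$, and $\Lambda y$ is normal at $q$. So for small $w$, the coordinates of $Gx+w$ are

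$$\begin{aligned}q'&=q-\tfrac\tau2\Pi\nabla^3L[y,y]+\Pi w+O(|y|^3+|y||w|+|w|^2),\\ y'&=\Lambda y+O(|y|^2+|w|).\end{aligned}\tag{2.1}$$

Write $\partial_vH$ for the derivative of $H$ in the direction $v$, and put $g(x)=y^T(I-\Lambda^2)y$. For smooth $V$ on $M$, (2.1) gives

$$V(q')-V(q)=-\tfrac\tau2\,y^T(\partial_{\nabla V}H)y+\nabla V(q)\cdot w+O_V(|y|^3+|y||w|+|w|^2),\tag{2.2}$$

$$g(Gx+w)-g(x)=-|(I-\Lambda^2)y|^2+O(|y|^3+|y||w|+|w|^2).\tag{2.3}$$

By (A2), every orbit segment in $\overline D$ has $\sum_k\rho(x_k)^2\le C$. Since $|\pi(Gx)-\pi(x)|\le C\rho(x)^2$, an orbit that stays in $\overline D$ in either time direction converges in that direction to a point of $M\cap\overline D$.

### 2.3. The cost of a route

**Lemma 1.** *We have $S_*>0$, and $S\le S_*$ on $M\cap\overline D$.*

**Proof.** For positivity we construct an energy near $M_0$. It is related to the self-stabilization potential of [DNL23], and its exponential weight is the device of [LS84].

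On the normal space at $q$ near $M_0$, the matrix $B=(I-\Lambda)^{-1}+I-\Lambda^2$ is positive definite. Under $G$, the function $y^TBy$ changes by

$$-y^T(I+\Lambda)y-|(I-\Lambda^2)y|^2+c_q(y)+O(|y|^4),$$

where $c_q$ is a cubic form depending smoothly on $q$.

Let $d=\operatorname{dist}(q,M_0)$, attained at $q_0$. By (2.1), $d^2$ increases by at most

$$y^T(\Lambda(q)-\Lambda(q_0))y+O\big((d^2+|y|^2)|y|^2\big).$$

The first term is at most $y^T(I+\Lambda)y$, because $\Lambda(q_0)\succeq-I$. Since $c_q$ is odd and $I-\Lambda$ is invertible on the normal space,

$$|c_q(y)+c_q(\Lambda y)|\le C|y|^2|(I+\Lambda)y|\le|(I-\Lambda^2)y|^2+C|y|^4.$$

Thus $e=d^2+y^TBy+\frac12c_q(y)$ is comparable to $\operatorname{dist}(x,M_0)^2$ and satisfies $e(Gx)\le(1+C|\nabla L(x)|^2)\,e(x)$. By (A2), the function

$$\Phi=e\cdot\exp(C\Psi)$$

does not increase under $G$ near $M_0$.

For small $h$, the neighborhood $\{\Phi<h\}$ of $M_0$ is therefore invariant and has closure in $D$. Catapults starting in it do not increase $\Phi$. A route out of $D$ must raise $\Phi$ from $h/2$ to $h$ by slides. In that range $\Phi$ is Lipschitz and $\chi$ is bounded below, so $S_*>0$.

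For the second claim, suppose that $\min(S,R)$ has maximum greater than $S_*$ on $M\cap\overline D$. Among its maximizers choose $z$ with least $\Psi$. Then $z\in D$ and $\chi(z)>0$.

A fixed point of a smooth map with an eigenvalue of modulus greater than one has a nonconstant backward orbit converging to it, by the unstable manifold theorem [HPS77, §5]. So there is a nonconstant catapult from $z$. By (S2) its endpoint is another maximizer, and by (A2) that endpoint has smaller $\Psi$. This is a contradiction. □

### 2.4. Following a route

Consider a sequence $x_0,\dots,x_m$ in a fixed bounded set, depending on $\epsilon$. Call it a *cheap chain* if

$$m=o(1/\epsilon),\qquad\sum_k|x_{k+1}-Gx_k|^2=o(\epsilon).$$

If $|p_k-x_k|\le\epsilon$, the density of $p_{k+1}$ on the $\epsilon$-ball about $x_{k+1}$ is at least $c\epsilon^{-n}\exp(-|x_{k+1}-Gx_k|^2/\epsilon^2)$. So (1.1) follows a cheap chain to within $\epsilon$ with probability $e^{-o(1/\epsilon)}$.

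Two points of $M_1$ at distance $o(1)$ are joined by a cheap chain, using steps of length at most $\epsilon$ in $M$.

**Lemma 2.** *Let $x_0,\dots,x_m$ be an orbit segment in $\overline D$ with $m=\lfloor1/(\epsilon\sqrt N)\rfloor$. There is a cheap chain from $x_0$ to some $\pi(x_k)$, and one from some $\pi(x_k)$ to $x_m$. Consequently the two ends of any catapult are joined by a cheap chain.*

**Proof.** On some $N+1$ consecutive indices, $\sum\rho(x_k)^2\le CN/m$. There, replace $x_k=q_k+y_k$ by $q_k+\beta_ky_k$, where $\beta_k$ runs linearly from $1$ to $0$, or from $0$ to $1$. By (2.1) the error at step $k$ is $O(|y_k|/N+|y_k|^2)$. The squared errors sum to $O(1/(Nm)+N^2/m^2)=o(\epsilon)$.

For a catapult, apply this on $[-2m,-m]$, and also on $[m,2m]$ if the catapult stays in $D$. The resulting points of $M$ are within $o(1)$ of the corresponding ends. □

**Lemma 3.** *Suppose a slide of cost $s$ goes from $z$ to $z'$, and let $\eta>0$. For small $\epsilon$ there is $m=O(1/\epsilon)$ such that, whenever $|p_0-z|\le\epsilon$,*

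$$\mathbb P(|p_m-z'|\le\epsilon)\ge e^{-(s+\eta)/\epsilon}.$$

**Proof.** It suffices to treat a smooth slide. Fix a small $\sigma>0$, parametrize the slide as $\gamma$ with speed $\sqrt{2\chi+\sigma}$, and put $q_k=\gamma(\epsilon k)$. With $\Lambda_k=\Lambda(q_k)$, define by functional calculus

$$R_k=\min(1,|\Lambda_k|^{-1}),\qquad F_k=(1-\sigma)\Lambda_kR_k^2.$$

Let $\mathbb Q$ be the law of $p_k=q_k+\epsilon\zeta_k$, where $\zeta_{k+1}=F_k\zeta_k+R_k\xi_k$. We have $\|F_k\|\le1-\sigma$, and the coefficients change by $O(\epsilon)$ per step. So $\zeta_k$ is Gaussian, with mean $O((1-\sigma)^k)$ and covariance

$$R_k^2(I-F_k^2)^{-1}+O(\epsilon+(1-\sigma)^k).$$

The event $A$ that all $|\zeta_k|\le\epsilon^{-1/4}$ has $\mathbb Q(A)\to1$. Changing $G$ outside a large ball does not affect $\mathbb P(A)$, so we may assume its second derivative is bounded.

The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is the sum over $k$ of

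$$\tfrac12\mathbb E_{\mathbb Q}\Big|\frac{q_{k+1}-q_k}\epsilon+(F_k-\Lambda_k)\zeta_k+O(\epsilon|\zeta_k|^2)\Big|^2+\tfrac12\operatorname{tr}(R_k^2-I)+\chi(q_k).$$

We claim that every eigenvalue of $(F_k-\Lambda_k)^2R_k^2(I-F_k^2)^{-1}+R_k^2-I$ is at most $\sigma$. An eigenvalue $\mu$ of $\Lambda_k$ with $|\mu|\le1$ gives $\sigma^2\mu^2/(1-(1-\sigma)^2\mu^2)\le\sigma$. One with $v=\mu^{-2}<1$ gives

$$\frac{(1-(1-\sigma)v)^2}{1-(1-\sigma)^2v}+v-1\le\sigma v.$$

So the relative entropy is at most

$$\frac1\epsilon\Big(\int\big(\tfrac12|\dot\gamma|^2+\chi+\tfrac12n\sigma\big)dt+o(1)\Big)\le\frac{s+C\sqrt\sigma+o(1)}\epsilon.$$

It is also at least $\mathbb Q(A)\log(1/\mathbb P(A))-\log2$, which bounds $\mathbb P(A)$ from below. On $A$ we finish within $O(\epsilon^{3/4})$ of $z'$, and one more step is a cheap chain. □

We can now prove the upper bound in Theorem 1. Assume $S_*<\infty$, and take any sequence $\epsilon\to0$ and any starting points in $D$.

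Along a subsequence, either the noiseless orbits leave $D$ in $o(1/\epsilon)$ steps, or Lemma 2 gives cheap chains to a fixed $z\in M\cap\overline D$. In the second case Lemma 1 gives a route out from $z$ of cost at most $S_*+\eta$, which we follow using Lemmas 2 and 3.

In both cases the last step aims at an $\epsilon$-ball centered outside $D$. A fixed fraction of that ball lies outside $D$, since $\partial D$ is Lipschitz. As the sequence and $\eta$ were arbitrary,

$$\inf_{p_0\in D}\mathbb P(T_D\le\epsilon^{-2})\ge e^{-(S_*+o(1))/\epsilon}.$$

The Markov property then gives

$$\mathbb E\,T_D\le e^{(S_*+o(1))/\epsilon}.\tag{2.4}$$

### 2.5. The action of a path

Write $w_t=p_{t+1}-Gp_t$, and divide time into blocks $[jN,(j+1)N]$. Block $j$ is *quiet* if $p_{jN}\in D$ and the path stays within $r$ of $z_j=\pi(p_{jN})$ throughout the block. For a quiet block put

$$u_j=\Pi(z_j)\sum_{jN\le t<(j+1)N}w_t,\qquad \mathcal A_j=\epsilon N\chi(z_j)+\frac{|u_j|^2}{2\epsilon N}.$$

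Put $\mathcal A_j=0$ for other blocks. The *action* $\mathcal A$ of a finite path is the sum of $\mathcal A_j$ over its complete blocks. By the arithmetic–geometric mean inequality,

$$\mathcal A\ge\sum_{j\text{ quiet}}\sqrt{2\chi(z_j)}\,|u_j|.\tag{2.5}$$

**Lemma 4.** *Fix $B_1,s>0$. Uniformly in $p_0$, the action of the first $\lfloor B_1/\epsilon\rfloor$ steps satisfies $\mathbb P(\mathcal A\ge s)\le e^{-(s-o(1))/\epsilon}$.*

**Proof.** Condition on the first point $x_0\in D$ of a block, and suppose $\rho(x_0)\le r$. Let $z=\pi(x_0)$. Let $P$ be the orthogonal projection onto the eigenspaces of $\Lambda(z)$ with eigenvalues of modulus greater than one. Then $\Pi(z)P=0$.

For $x_1,\dots,x_N$ in the $r$-ball about $z$, put $w_k=x_{k+1}-Gx_k$ and define

$$\Theta(x_1,\dots,x_N)=\big((I-P)w_0+P(x_N-z),\ w_1,\dots,w_{N-1}\big).$$

In operator norm $D\Theta=\Theta_0+O(r)$, where $\Theta_0$ is obtained by replacing each $DG(x_k)$ with $\Lambda(z)$. Along an eigenvector with eigenvalue $\mu$, the map $\Theta_0$ is

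$$(x_1,\dots,x_N)\mapsto\begin{cases}(x_1,\ x_2-\mu x_1,\dots,x_N-\mu x_{N-1}),&|\mu|\le1,\\(x_N,\ x_2-\mu x_1,\dots,x_N-\mu x_{N-1}),&|\mu|>1.\end{cases}$$

Solving forward in the first case and backward in the second shows that the inverse has entries of modulus at most one. Hence

$$\|\Theta_0^{-1}\|\le N,\qquad|\det\Theta_0|=e^{(N-1)\chi(z)}.$$

Since $N^2r\to0$, the map $\Theta$ is injective on its convex domain, and $|\det D\Theta|\ge(1-CNr)^{nN}|\det\Theta_0|\ge ce^{N\chi(z)}$.

The density of the path is the product of the Gaussian densities of the $w_k$. Bound the density of $Pw_0$ by $\epsilon^{-n}$, and change variables by $\Theta$. The variable $P(x_N-z)$ ranges over a bounded set. The remaining variables carry Gaussian densities, under which $u=\Pi(z)\sum w_k$ has covariance $N\epsilon^2\Pi(z)$. So for $0<\alpha<1$,

$$\mathbb E\big[e^{\alpha|u|^2/(2N\epsilon^2)};\ \text{quiet}\big]\le C(1-\alpha)^{-n/2}\epsilon^{-n}e^{-N\chi(z)}.$$

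Thus $e^{\alpha\mathcal A_j/\epsilon}$ has conditional expectation at most $C_\alpha\epsilon^{-n}$. There are at most $B_1/(\epsilon N)$ blocks, so $\mathbb Ee^{\alpha\mathcal A/\epsilon}\le e^{o(1/\epsilon)}$. Apply Markov's inequality and let $\alpha\to1$. □

### 2.6. Test functions insensitive to secondary descent

The quadratic term in (2.2) is the drift along $M$ caused by oscillation across it. The next lemma makes that term small in the directions $\ker(I+\Lambda)$, where oscillation can persist. It uses only (A1).

**Lemma 5.** *Let $X$ be a smooth vector field on $M$, and let $\eta>0$. There are a smooth function $\varphi$ on $M$ and a constant $C_\varphi$ such that, with $Z=X-\nabla\varphi$, the following hold on $M_1$ for all normal vectors $y$:*

$$|\varphi|\le\eta,\qquad|Z|\le|X|+\eta,\qquad|y^T(\partial_ZH)y|\le\eta|y|^2+C_\varphi|(I-\Lambda^2)y|^2.$$

**Proof.** Choose $\psi\in C_c^\infty(-2,2)$ with $\psi(a)=a$ for $|a|\le1$. For $0<s\le1$, define the matrix-valued function

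$$F_s(q)=s\,\psi\big((I+\Lambda(q))/s\big),$$

and let $\Gamma$ be its derivative along $M$. We use the Frobenius inner product on matrices.

Differentiating the Fourier representation $\psi(A)=\int\hat\psi(t)e^{itA}dt$ gives, on $M_1$,

$$|F_s|\le Cs,\qquad|\Gamma|\le C,\qquad|\nabla\Gamma|\le C/s.$$

Since $\psi'(0)=1$, it also gives

$$y^T(\Gamma v)y=-\tau\,y^T(\partial_vH)y\qquad\text{for }y\in\ker(I+\Lambda).\tag{2.6}$$

For $\sigma>0$ put

$$\varphi_s=\big\langle\Gamma(\sigma+\Gamma^*\Gamma)^{-1}X,\ F_s\big\rangle,\qquad Z_s=\sigma(\sigma+\Gamma^*\Gamma)^{-1}X.$$

Then $|Z_s|\le|X|$ and $|\Gamma Z_s|\le\sqrt\sigma|X|$. By the product rule, with $C_\sigma$ independent of $s$,

$$|\varphi_s|\le C_\sigma s,\qquad|X-\nabla\varphi_s-Z_s|\le C_\sigma|F_s|/s.$$

We make the last error small by averaging over scales. Fix $\theta\in(0,1)$ and let $s_j=(\theta/2)^j$ for $1\le j\le J$. We have $|F_{s_j}|/s_j\le\sqrt n\,\theta$ unless $I+\Lambda$ has an eigenvalue with modulus in $(\theta s_j,2s_j)$. These intervals are disjoint, so at each point at most $n$ indices are exceptional.

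Let $\varphi$ be the average of the $\varphi_{s_j}$. Then $|\varphi|\le C_\sigma\theta$, and $Z$ differs from the average of the $Z_{s_j}$ by at most $C_\sigma'(\theta+1/J)$. Choose $\sigma$ small, then $\theta$ small and $J$ large. The first two claims follow, and (2.6) gives $|y^T(\partial_ZH)y|\le\frac\eta2|y|^2$ on $\ker(I+\Lambda)$.

On the normal space, $\ker(I+\Lambda)=\ker(I-\Lambda^2)$. The third claim follows by compactness of the unit normal bundle over $M_1$. □

### 2.7. The action of an escaping path

Fix $B_1,B_2$. Call a path $p_0,\dots,p_m$ *tame* if $m\le B_1/\epsilon$, if $p_t\in D$ for $t<m$, and if $\sum_{t<m}|w_t|^2\le B_2\epsilon$. Write $\rho_t=\rho(p_t)$. For tame paths, Cauchy–Schwarz and (A2) give

$$\max_t|w_t|\le C\sqrt\epsilon,\qquad\sum_{t<m}|w_t|\le C,\qquad\sum_{t<m}\rho_t^2\le C.\tag{2.7}$$

Moreover, the sum of $|w_t|$ over any $o(1/\epsilon)$ times is $o(1)$.

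Since $|p_{t+1}-p_t|\le C\rho_t+|w_t|$, a block that is not quiet contains a step starting at $\rho_t\ge cr/N$. By (2.7) there are $O(N^2/r^2)$ such blocks. So *all but $o(1/\epsilon)$ steps of a tame path lie in quiet blocks.*

**Lemma 6.** *Consider tame paths with $p_m\notin D$, along a sequence $\epsilon\to0$. Suppose their starting points converge to a point whose noiseless orbit stays in $D$ and tends to $z\in M\cap D$. Then $\liminf\mathcal A\ge S(z)$.*

**Proof.** We may replace $S$ by $\min(S,R)$. Pass to a subsequence along which $\mathcal A$ tends to its lower limit and the measures $\sum_{t<m}\rho_t^2\,\delta_{\rho_t}$ converge weakly to a finite measure $\nu$ on $[0,\infty)$. Note that $\nu((0,\delta])\to0$ as $\delta\to0$.

*Step 1: small oscillations.* We claim that

$$\lim_{\delta\to0}\ \limsup_{\epsilon\to0}\sum_{t<m,\ \rho_t\le\delta}|(I-\Lambda(q_t)^2)y_t|^2=0.\tag{2.8}$$

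Suppose the times with $\rho_t\le\delta$ form $\ell$ maximal runs. Summing (2.3) over each run and using (2.7) bounds the sum in (2.8) by $C\ell\delta^2+C\delta+o(1)$. Each run but the last is followed by a time with $\delta<\rho_t\le C\delta$. Hence $\limsup(\ell-1)\delta^2\le\nu((0,C\delta])$, which proves (2.8).

*Step 2: large oscillations.* Fix a small $\delta_0>0$. Mark the times $0$ and $m$, and all times with $\rho_t>\delta_0$. By (2.7) their number is bounded. Along a further subsequence, this number is constant and each difference of marked times is constant or tends to infinity. Group the marked times at bounded distance from one another into clusters, numbered $0,\dots,J$.

By a diagonal argument, the path seen from each cluster converges to an orbit of $G$. For cluster $0$ this is a forward orbit in $D$ with limit $z_0^+=z$, so in particular $J\ge1$. For $0<i<J$ it is a two-sided orbit in $\overline D$, with limits $z_i^-$ and $z_i^+$. For cluster $J$ it has a backward limit $z_J^-$ and reaches a point outside $D$.

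By (S2), $S(z_i^-)\le S(z_i^+)$ and $S(z_J^-)=0$. This includes the case where $z_i^-$ or a point of the orbit lies on $\partial D$, since then $S(z_i^-)=0$. Therefore

$$S(z)\le\sum_{i<J}\big(S(z_i^+)-S(z_{i+1}^-)\big).\tag{2.9}$$

*Step 3: between the clusters.* Let $0<\eta<1$. By (S1) and continuity of $\chi$, mollification gives a smooth $V_0$ with $|V_0-S|\le\eta$ and $|\nabla V_0|\le\sqrt{2\chi}+\eta$ on $M_1$. Apply Lemma 5 to $X=\nabla V_0$, and set $V=V_0-\varphi$. Then

$$|V-S|\le2\eta,\qquad|\nabla V|\le\sqrt{2\chi}+2\eta.$$

Remove each cluster, together with a large fixed number of steps on either side. What remains is a union $\mathcal I$ of $J$ intervals. On these $\rho_t\le\delta_0$, and their ends are as close as we like to $z_i^+$ and $z_{i+1}^-$. So (2.9) gives

$$S(z)\le5J\eta+\limsup\sum_{t\in\mathcal I}\big(V(q_t)-V(q_{t+1})\big).$$

Write $V(q_t)-V(q_{t+1})=-\nabla V(q_t)\cdot w_t+e_t$, and let $\delta<\delta_0$.

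At the boundedly many times with $\delta<\rho_t\le\delta_0$, (2.1) gives $e_t\le C(\rho_t^2+|w_t|)$. Here $C$ depends on $V$ only through $\sup|\nabla V|$, so it is independent of $\eta$ and $\delta_0$. These times contribute at most $C\nu((0,\delta_0])+o(1)$.

At times with $\rho_t\le\delta$, (2.2) and Lemma 5 give

$$e_t\le\tau\eta\rho_t^2+C_V\big(|(I-\Lambda^2)y_t|^2+\delta\rho_t^2+\delta|w_t|+|w_t|^2\big).$$

By (2.7) and (2.8), these times contribute at most $C\eta$ as $\epsilon\to0$ and then $\delta\to0$.

It remains to sum $-\nabla V(q_t)\cdot w_t$. The steps of $\mathcal I$ that do not belong to a quiet block contained in $\mathcal I$ number $o(1/\epsilon)$, so they contribute $o(1)$. In a quiet block, $\nabla V(q_t)=\nabla V(z_j)+O_V(r)$. By (2.5) and (2.7), the sum is at most

$$\sum_{j\text{ quiet}}|\nabla V(z_j)||u_j|+o(1)\le\mathcal A+C\eta+o(1).$$

Altogether,

$$S(z)\le\lim\mathcal A+(5J+C)\eta+C\nu((0,\delta_0]).$$

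Let $\eta\to0$, and then $\delta_0\to0$. □

### 2.8. End of the proof of Theorem 1

Fix $0<s<S_*$. Choose $\delta$ so that the closed $\delta$-neighborhood of $M_0$ lies in $D$, and $S>s$ at the points of $M$ in it. Put

$$U=\{x:\rho(x)\le r,\ \operatorname{dist}(x,M_0)\le\delta\}.$$

For small $\epsilon$, a quiet block starting outside $U$ has $\chi(z_j)\ge c(\delta)>0$. Choose $B_1>s/c(\delta)$. Since $\mathbb Ee^{|\xi_t|^2/4}=2^{n/2}$, we can then choose $B_2$ so that

$$\mathbb P\Big(\sum_{t<B_1/\epsilon}|w_t|^2>B_2\epsilon\Big)\le e^{-s/\epsilon}.$$

Start from a point of $U\cup\{p_0\}$. Say that the sequence *fails* if, during the next $\lfloor B_1/\epsilon\rfloor$ steps, it either leaves $D$ or never visits $U$.

Stop a failing path if it leaves $D$. For small $\epsilon$, if this path is tame, its action is at least $s$. For paths that leave $D$, this follows from Lemma 6 applied to a convergent sequence of would-be counterexamples. For the others, all but $o(1/\epsilon)$ steps lie in quiet blocks starting outside $U$, so $\mathcal A\ge c(\delta)B_1-o(1)$.

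By Lemma 4, the probability of failure is at most $e^{-(s-o(1))/\epsilon}$, uniformly over $U\cup\{p_0\}$. If $T_D\le t$, the sequence fails either from time $0$ or from its last visit to $U$ before $T_D$. A union bound over that time gives

$$\mathbb P(T_D\le t)\le(t+1)\,e^{-(s-o(1))/\epsilon}.$$

Letting $s\uparrow S_*$ gives the lower bound in probability, and hence in expectation. The upper bounds follow from (2.4) and Markov's inequality. □

## 3. Continuous and discrete descent with jitter on $L=(xy-4)^2$: an example

We now take the function on which [C18, §4.2] simulates jitter. Let $T_h$ be the first time at which $L\ge h$.

### 3.1. Continuous descent

Start the diffusion $dp=-\tau\nabla L\,dt+\epsilon\,dW$ on the hyperbola $xy=4$, and let $\mathcal L$ be its generator. With $\beta=\tau/\epsilon^2$,

$$\mathcal Le^{\beta L}=\tau|p|^2(1-2\beta L)e^{\beta L}\le\tau|p|^2,\qquad\mathcal L|p|^2\le32\tau+2\epsilon^2.$$

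Itô's formula gives $\mathbb P(T_h\le t)\le C(1+t)^2e^{-\beta h}$. So $T_h\ge\exp(\tau h/(3\epsilon^2))$ with probability tending to one.

### 3.2. Discrete descent

**Theorem 2.** *Let $L=(xy-4)^2$, $0<\tau\le1/10$ and $h\ge\tau^{-2}$. Suppose the noiseless orbit of $p_0$ converges to a minimum with $x^2+y^2\le1/\tau$. Then for the iteration (1.1), $\epsilon\log T_h\to S_\tau$ in probability and $\epsilon\log\mathbb E\,T_h\to S_\tau$, where*

$$S_\tau=\int_1^2\sqrt{\frac{\kappa\log(2\kappa-1)}{2\tau(\kappa^2-64\tau^2)}}\;d\kappa.$$

**Proof.** Put

$$X=\tfrac\tau2(x+y)^2,\qquad Y=\tfrac\tau2(x-y)^2,\qquad b=8\tau,\qquad a=X-Y-b=2\tau(xy-4).$$

The map $G$ multiplies $X$ by $(1-a)^2$, multiplies $Y$ by $(1+a)^2$, and multiplies $a$ by

$$\mu=1-(2-a)X-(2+a)Y=1-2(X+Y)+a(a+b).$$

Let $\kappa\ge b$ be the larger root of $\kappa^2-(X+Y)\kappa+ab=0$. Liang and Montúfar [LM25] showed that $\{\kappa<2\}$ is the region of noiseless convergence, up to a null set. We derive the properties of $\kappa$ that we need.

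For $\kappa>b$ its level sets are the confocal ellipses

$$\frac X{\kappa+b}+\frac Y{\kappa-b}=1,\tag{3.1}$$

and $\kappa=b$ on the segment $Y=0$, $X\le2b$ joining their foci. The function $\sqrt{\kappa+b}$ is a multiple of the sum of the distances to the foci, so it is Lipschitz.

The two terms in (3.1) differ by $a/\kappa$. So at $Gp$, with $\kappa=\kappa(p)$, the left side of (3.1) equals $1+\theta$, where $\theta=a^2(\kappa-2)/\kappa$. Compare with the ellipse of parameter $\tilde\kappa=\kappa+\theta(\kappa-b)$, for which

$$\tilde\kappa-b=(1+\theta)(\kappa-b),\qquad\tilde\kappa+b=(1+\theta)(\kappa+b)-2b\theta.$$

We get $\kappa(Gp)\ge\tilde\kappa$ if $\theta\ge0$, and $\kappa(Gp)\le\tilde\kappa$ if $\theta\le0$. Thus the ellipse $\kappa=2$ is invariant, and off it

$$\frac{\kappa(Gp)-2}{\kappa(p)-2}\ge1+a^2\,\frac{\kappa-b}\kappa.\tag{3.2}$$

*Lower bound.* Let $D=\{\kappa<\kappa_1\}$ with $1<\kappa_1<2$. The critical set consists of the hyperbola and a nondegenerate saddle at the origin. On the hyperbola,

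$$\kappa=\tau(x^2+y^2),\qquad\chi=\log^+|2\kappa-1|,\qquad ds=\frac{\sqrt{\kappa/\tau}}{2\sqrt{\kappa^2-b^2}}\,|d\kappa|.$$

So (A1) and (A3) hold, and $M_0$ consists of the two arcs where $\kappa\le1$.

On the focal segment we have $|a|\le b\le4/5$ and $(2-a)X\le(1+b/2)^2<2$. Near the segment, therefore, $|\mu|\le1-c(X+Y)$, and $L$ decreases by at least $c|\nabla L|^2$. In the rest of $\overline D$, (3.2) shows that $\kappa$ decreases by at least $c|\nabla L|^2$, while $L$ increases by at most $C|\nabla L|^2$. As $\kappa$ never increases on $\overline D$, (A2) holds with $\Psi=C(L+C'\kappa)$.

Let $I(k)$ be the integral in the statement with upper limit $\max(k,1)$. Catapults do not increase $\kappa$, and a slide changes $I(\kappa)$ by at most its cost, with equality for an outward slide. So $S=I(\kappa_1)$ on both arcs.

In $D$ we have $|a|\le\kappa<2$, so $L<\tau^{-2}$ and $T_h\ge T_D$. Also $\kappa(p_0)<2$, since $\{\kappa\ge2\}$ is invariant. Apply Theorem 1 and let $\kappa_1\uparrow2$.

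*Upper bound.* Fix $0<\delta<1/10$, and consider the outer region $\mathcal O=\{\kappa\ge2-\delta,\ L<h\}$. We claim that, uniformly over starting points in $\mathcal O$, the sequence leaves $\mathcal O$ within $O(N)$ steps with probability $e^{-o(1/\epsilon)}$. We also claim that if it starts with $\kappa\ge2+\delta/2$, it can be made to leave by reaching $L\ge h$.

Since $X+Y=\kappa+ab/\kappa$, there are constants $a_0>0$ and $\kappa_h>3$ such that $|\mu|\ge2$ in $\mathcal O$ whenever $|a|\le a_0$ or $\kappa\ge\kappa_h$.

A first step with noise $O(\epsilon^{2/3})$ ensures $|\kappa-2|\ge\epsilon^{2/3}$, with probability at least $\exp(-C\epsilon^{-2/3})$. At each later step require $|w_t|\le\epsilon$, and if $\kappa(Gp_t)\ge3/2$ require also

$$|a(p_{t+1})|\ge|a(Gp_t)|+c\epsilon.$$

Each such step has probability at least $c$, because $|\nabla a|$ is bounded below on $\{\kappa\ge3/2\}$.

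While this path is in $\mathcal O$, the value $|a|$ at least doubles whenever it is below $a_0$. So $|a|\ge a_0$ at least once in every $O(\log(1/\epsilon))$ steps. At each such time, (3.2) multiplies $\kappa-2$ by at least $1+a_0^2/2$. At other times $G$ does not decrease $|\kappa-2|$, and the noise changes $\sqrt{\kappa+b}$ by only $O(\epsilon)$ per step.

Hence $\kappa-2$ keeps its sign, and within $O(N)$ steps the path leaves $\mathcal O$ or reaches $\kappa\ge2\kappa_h$. In the latter case $|a|$ at least doubles at every step until $L\ge h$. This proves both claims.

Now start anywhere in $D=\{\kappa<2-\delta\}$. Orbits and catapults do not leave $D$, so the construction of Section 2.4 ends on the hyperbola at $\kappa=2-\delta$. Prolong it by a slide to $\kappa=2+\delta$, and use the second claim. Together with the first claim, this gives

$$\inf_{L(p_0)<h}\mathbb P(T_h\le\epsilon^{-2})\ge e^{-(I(2+\delta)+o(1))/\epsilon}.$$

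Conclude as in (2.4), and let $\delta\to0$. □

## 4. Exit times for almost every step size: theory

In the example we found $\Psi$ by hand. Near the stable minima this is almost never necessary.

**Theorem 3.** *Let $L$ be smooth, and let $M$ be a submanifold of local minima with $\ker H=TM$. For almost every $\tau>0$ the following holds. Let $M_0$ be a compact component of $\{q\in M:\tau\lambda_{\max}(H(q))\le2\}$ which is not a component of $M$. Then $M_0$ has a neighborhood $\Omega$ such that every open set $D$ with Lipschitz boundary and $M_0\subset D\subset\Omega$ satisfies the hypotheses of Theorem 1, with $0<S_*<\infty$.*

*If such a $D$ contains the $\delta_-$-neighborhood of $M_0$ and lies in its $\delta_+$-neighborhood, then*

$$c\,\delta_-^{3/2}\le S_*\le C\,\delta_+^{3/2},$$

*with $c,C>0$ independent of $D$.*

The hypothesis on $M$ holds for the zero set of $L=|f|^2$ whenever $0$ is a regular value of $f:\mathbb R^n\to\mathbb R^k$.

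**Proof.** Consider the function $(q,Y)\mapsto\operatorname{tr}(Y^TH(q)Y)$, where $q\in M$ and $Y$ is an $n\times n$ matrix of unit Frobenius norm. By Sard's theorem, $2/\tau$ is a regular value for almost every $\tau$. Fix such a $\tau$.

At each $q$ there is a tangent vector $v$ for which $\partial_vH$ is positive definite on $\ker(I+\Lambda)$. Otherwise the subspace of these restricted forms misses the positive definite cone. Separation then gives a unit $Y$ with columns in $\ker(I+\Lambda)$ and $\operatorname{tr}(Y^T(\partial_vH)Y)=0$ for all $v$. That makes $(q,Y)$ a critical point with value $2/\tau$.

This condition on $v$ is convex, and it persists at nearby points. A partition of unity gives a vector field $X$ with

$$y^T(\partial_XH)y\ge|y|^2\qquad\text{for }y\in\ker(I+\Lambda),\tag{4.1}$$

on a compact neighborhood $M_1$ of $M_0$ in $M$. Apply Lemma 5 with $\eta=1/4$. By compactness, the resulting $\varphi$ satisfies

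$$y^T(\partial_{\nabla\varphi}H)y\ge\tfrac12|y|^2-C|(I-\Lambda^2)y|^2$$

for all normal $y$. By (2.2) and (2.3), for large $C'$ the function $\varphi\circ\pi+C'g$ decreases under $G$ by at least $\frac\tau4|y|^2-O(|y|^3)$. A multiple of it, extended to $\mathbb R^n$, satisfies (A2) near $M_0$. Assumption (A1) holds near $M_0$ because $\ker H=TM$.

Since $M_0$ is not a component of $M$, it contains an edge point, meaning one with $\tau\lambda_{\max}=2$. Near every edge point, (4.1) shows that the Lipschitz function $\lambda_{\max}$ increases along $X$ at a rate bounded below. In flow-box coordinates for $X$, the stable minima therefore form the region under a Lipschitz graph.

It follows that $M_0$ is isolated from the other stable minima and is rectifiably connected. This gives (A3), and shows that $S$ is constant on $M_0$. It also follows that $\chi$ is comparable to $\operatorname{dist}(\cdot,M_0)$ on $M$ near $M_0$.

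A slide along $X$ from an edge point leaves $D$ within length $C\delta_+$, and so costs at most $C\delta_+^{3/2}$. For the lower bound, use the function $\Phi$ of Lemma 1 with $h=c\delta_-^2$. On $M$ the function $\sqrt\Phi$ is Lipschitz. So every route out contains slides of total length at least $c\delta_-$ in the region $h/2\le\Phi\le h$, where $\chi\ge c\delta_-$. □

## 5. Discussion

With jitter, discretization changes the scale of exit times, and it can do so in either direction. In the setting of Theorem 3, a displacement along $M$ that takes the diffusion a time of order $\epsilon^{-2}$ takes the iteration at least $\exp(c/\epsilon)$ steps. In Theorem 2, a rise in the loss that takes the diffusion at least $\exp(c/\epsilon^2)$ takes the iteration only $\exp((S_\tau+o(1))/\epsilon)$. A smaller step size increases $S_\tau$, but no fixed $\tau\le1/10$ restores the Arrhenius scale.

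Our results keep $\tau$ fixed as $\epsilon\to0$, use isotropic Gaussian noise, and give no prefactor. Assumption (A2) excludes nontrivial periodic orbits and chaotic invariant sets in $\overline D$. We have not determined the exit time from a general domain containing such sets.
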